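# Three Discount Curves Break Square-Root Regret in Online Query-based Data Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data lose value with age, and different buyers feel this loss at different rates. Fu et al. price feature-based queries under one unknown time discount, and report that their mechanism Pride degrades when buyers draw one of two discount curves at random. We determine how well any mechanism can do in such a *mixed* market. Buyers are drawn independently from $m$ hidden types, each with its own unknown non-increasing curve, and valuations are linear in $n$ bounded features. Regret over $T$ rounds is measured against a broker who knows everything except the buyers' types. For $m\ge3$, we prove a lower bound of $\Omega(\min\{m^{1/3}T^{2/3},T^{3/4}\})$. It uses one repeated query, slowly varying curves, and types whose market shares shrink with $T$. Our mechanism Mosaic matches it within a factor $O(\ln T)$ for adversarial features whenever $n\le T^{1/4}$. For $m=2$ and arbitrary shares, our mechanism Duet has regret $\tilde O(\sqrt{nT})$, and $\Omega(\sqrt T)$ is unavoidable. In fixed dimension, the optimal exponent therefore jumps from $1/2$ to $2/3$ at the third curve. The mechanisms are not computationally efficient.**

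***Index Terms*—data pricing, online pricing, time discount, regret lower bound**

## I. Introduction

In an online data market, a broker posts a price for each arriving query and learns only whether the buyer pays. Fu et al. [1] model the valuation of a query with feature $\mathbf x_t$ as $d(t)\,\mathbf x_t^\top\boldsymbol\theta^*$, where the market value $\boldsymbol\theta^*$ and the non-increasing discount $d$ are unknown. For fixed dimension, the regret bound stated for their mechanism Pride is $\tilde O(T^{7/8})$ at the best number of discount candidates.

A single discount curve is a strong assumption. Last year's rental listings may be useless to a forecaster and still valuable to a census analyst, and the same query can come from either. One experiment in [1] considers this situation. Each buyer discounts exponentially or linearly with equal probability, and the regret ratio rises sharply. No analysis of this *mixed discount* is given.

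We ask *how much regret a mixed discount forces on every mechanism*. Known results suggest the answer $\sqrt T$. That rate is attainable with one unknown curve [2], and also with any fixed number of buyer types whose valuations do not move [3], [4]. We show that it survives with two curves and fails with three.

There are two challenges. For the lower bound, the shares of the types are fixed and no valuation ever rises, so the market has little freedom to confuse the broker repeatedly. For the upper bounds, a rejection may be caused by the buyer's type, by a drop of some curve, or by a wrong estimate of $\boldsymbol\theta^*$, and the broker cannot tell which.

Write $\bar m=\min\{m,T^{1/4}\}$. Our contributions, all for the regret of Definition 2, are as follows.

- For $m\ge3$, every mechanism has regret $\Omega(\bar m^{1/3}T^{2/3})$. This holds even if $\boldsymbol\theta^*$ and the shares are known and the curves never cross. The construction uses rare types, of share $\Theta((\bar m/T)^{1/3})$.
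- Mosaic has regret $O(\bar m^{1/3}T^{2/3}\ln T)$ when $n\le T^{1/4}$. It knows $m$, but not $\boldsymbol\theta^*$, the shares or the curves.
- For $m\le2$, Duet has regret $\tilde O(\sqrt{nT})$, however unequal the shares and however often the curves cross. This covers the mixture used in [1].

**TABLE I. Minimax regret for fixed $n$ ($\tilde O$ and $\tilde\Theta$ hide powers of $\ln T$)**

| Types | Constant valuations, no features [3]–[5] | Unknown discounts, with features |
|---|---|---|
| $m=1$ | $\Theta(\ln\ln T)$ | $\tilde O(\sqrt T)$ [2] |
| $m=2$ | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$, this paper |
| $3\le m\le T^{1/4}$ | $\tilde\Theta(\sqrt{mT})$ | $\tilde\Theta(m^{1/3}T^{2/3})$, this paper |
| $m>T^{1/4}$ | $\tilde\Theta(\min\{\sqrt{mT},T^{2/3}\})$ | $\tilde\Theta(T^{3/4})$, this paper |

Section II reviews earlier work and Section III states the problem. Section IV explains the ideas, Section V gives the constructions, and Section VI proves the bounds. Section VII concludes.

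## II. Related Work

Studies of *pricing with changing valuations* include the time-discount models of [1], [6], [7] and the moving target of [8]. The closest guarantee is that of Feng and Rezaeimoghadam [2]. For nonnegative unit features and a hidden vector of total variation $V$, they obtain regret $O((n^2+n^{3/2}\sqrt{TV})\ln^2T)$. This covers one curve. It gives nothing for a mixture, in which the buyer's vector varies by $\Theta(T)$ in total.

Studies of *pricing with several buyer types* [3], [4] keep the valuations fixed. Lykouris et al. [4] obtain $\tilde O(m\sqrt{nT})$ with features and $\tilde O(\min\{\sqrt{mT},T^{2/3}\})$ without. Our hard market perturbs an equal-revenue distribution, as in Kleinberg and Leighton [5]. Placing a rare valuation just below a common one is a device of Cesa-Bianchi et al. [3], who use it for a $\sqrt T$ bound.

For *non-stationary bandits*, Besbes et al. [9] prove a $T^{2/3}$ lower bound by hiding a fresh problem in each batch, and Seznec et al. [10] do so with non-increasing rewards. We borrow this scheme. Their adversary sets the mean rewards directly, whereas ours can only move $m$ valuations of fixed shares. The restriction matters, since with two types the $T^{2/3}$ bound is false.

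Our mechanisms also use known tools. Mosaic combines Exp4 [11] with an adaptive partition of prices, in the spirit of zooming [4], [12]. Duet uses parallel scales [13], weighted medians with a tolerance window [14], random checks [8], and a reward for optimistic experts as in apple tasting [15]. Its auction among hypotheses with allowances follows Oesterheld et al. [16].

## III. Problem Formulation

**Online data marketplace.** The rounds form the set $\mathbb T=\{1,\dots,T\}$, with $T\ge18$. In round $t$ the broker sees $\mathbf x_t\in\mathbb R^n$, posts $p_t\ge0$, and observes $f_t=\mathbb 1\{p_t\le v_t\}$. We assume $\|\mathbf x_t\|\le1$, $\|\boldsymbol\theta^*\|\le1$ and $z_t:=\mathbf x_t^\top\boldsymbol\theta^*\ge0$. An adversary may choose $\mathbf x_t$ after seeing rounds $1,\dots,t-1$.

*Definition 1:* (**The mixed valuation model**). Type $j\in\{1,\dots,m\}$ has a share $q_j\ge0$, with $\sum_jq_j=1$, and a non-increasing curve $d_j:\mathbb T\to[0,1]$. These and $\boldsymbol\theta^*$ are fixed in advance. Each buyer independently has type $j$ with probability $q_j$, in which case $v_t=d_j(t)z_t$. Types are never revealed.

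The *demand* and the *optimal revenue* in round $t$ are
$$D_t(p)=\sum_jq_j\mathbb 1\{d_j(t)z_t\ge p\},\qquad O_t=\max_p\,pD_t(p).$$

*Definition 2:* (**The cumulative regret**). $R(T)=\mathbb E\sum_t(O_t-p_tf_t)$.

The regret of [1] uses $v_t$ in place of $O_t$, and the two agree when $m=1$. In general its expectation is $R(T)+\mathbb E\sum_t(v_t-O_t)$. The second term is surplus that even a broker who knows the whole market cannot collect, and it is typically linear in $T$. Thus $R(T)$ is the part of the loss that learning can remove.

*Definition 3:* (**Problem statement**). Determine the minimax regret $R^*(T,m,n)$, the least worst-case value of $R(T)$ over randomized mechanisms that know only $T$, $m$ and $n$.

## IV. Solution Overview

**The lower bound.** When all curves decay together, one curve can rise *relative to the others* by decaying more slowly. Place a rare type of share $\sigma$ at distance about $\sigma$ below a common type. A small relative rise decides whether lowering the price to serve the rare type is profitable. The gain or loss is about $\sigma$ per round. A third type, which declines both prices, supplies the noise that makes the decision cost $1/\sigma^2$ samples. The total decay pays for about $1/\sigma$ independent rises, so $\sigma=T^{-1/3}$ gives regret $T^{2/3}$. With $k$ such pairs, the broker must also find which one moved.

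**Many curves.** The optimal revenue per unit of $z_t$ is non-increasing. Hence a pricing rule with only $K$ switches loses $1/K$ per round, whatever $m$ is. Mosaic learns such a rule, grouping similar prices into cells. We show that either there are about $m\ln T$ cells, or the current regret already pays for the extra ones.

**Two curves.** Here one can follow each relevant curve by a noisy search, and learn the shares separately. Duet couples the two tasks by letting guesses of the shares bid for the right to set the price.

## V. Hard Market and Pricing Mechanisms

### A. The Hard Market

For $m\ge3$, set
$$k=\Big\lfloor\min\Big\{\frac{m-1}2,\frac{T^{1/4}}2\Big\}\Big\rfloor,\quad \sigma=\frac14\Big(\frac kT\Big)^{1/3},\quad \tau=\lceil2\sigma T\rceil,\quad Q_i=\frac14+\frac{i-1}{4k}$$
for $1\le i\le k$. Then $k\ge\bar m/4$, $\sigma\le1/(8k)$, $Q_k+\sigma<1/2$ and $\tau\le3\sigma T\le T/3$.

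Every query has $z_t=1$. There are $2k+1\le m$ types, and each curve is $e^{-t/T}$ times the *relative value* below.

| Type | Share | Relative value |
|---|---|---|
| common type $1$ | $Q_1$ | $1/(4Q_1)$ |
| common type $i\ge2$ | $Q_i-Q_{i-1}-\sigma$ | $1/(4Q_i)$ |
| rare type $i\ge1$ | $\sigma$ | $1/\big(4(Q_i+\sigma-\sigma\lambda_i(t)/2)\big)$ |
| bottom type | $1-Q_k-\sigma$ | $1/4$ |

The *lifts* $\lambda_i(t)\in[0,1]$ are drawn before play. Cut time into $\lfloor T/(3\tau)\rfloor$ phases of length $3\tau$. Each phase is independently in state $0$ with probability $1/2$, and in each state $i\in\{1,\dots,k\}$ with probability $1/(2k)$.

In state $i\ge1$, the lift $\lambda_i$ climbs linearly to $1$ over $\tau$ rounds, stays there for a *plateau* of $\tau$ rounds, and returns linearly to $0$. All lifts are $0$ otherwise.

The logarithm of a rare type's relative value has derivative at most $2\sigma$ in $\lambda_i$. It therefore moves by at most $2\sigma/\tau\le1/T$ per round. Consequently every $\ln d_j$ falls by between $0$ and $2/T$ per round, so the curves are admissible. Their order never changes.

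### B. Pricing with Many Curves

Fix a $T^{-3}$-net of the unit ball with at most $(3T^3)^n$ points, all in the ball. An *expert* $\phi\in\Phi_K$ consists of a net point $\hat{\boldsymbol\theta}$ and a sequence $a:\mathbb T\to\{0,T^{-3},2T^{-3},\dots,1\}$ with at most $K$ changes. It recommends the price
$$\phi_t=a(t)\max\{\mathbf x_t^\top\hat{\boldsymbol\theta}-T^{-3},0\}\in[0,1].$$
There are at most $T^K(T^3+1)^{K+1}$ sequences, so $\ln|\Phi_K|=O((n+K)\ln T)$.

**Algorithm 1: Mosaic.** Set $K=\lceil(T/\bar m)^{1/3}\rceil$ and $\eta=1/(4\bar mK)$. Start from the uniform distribution $\mu$ on $\Phi_K$. In each round:

1. Form cells $C_1,\dots,C_N$ from left to right. Let $b_i$ be the lowest recommended price not yet covered. Take the largest recommended price $s$ with $\mu\{\phi_t\in[b_i,s]\}\cdot(s-b_i)\le\eta$. Set $C_i=\{\phi:\phi_t\in[b_i,s]\}$ and $\mu_i=\mu(C_i)$.
2. Draw an index $I$ with probabilities $\pi_i=(\mu_i+\eta)/(1+\eta N)$, and post $b_I$.
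3. Put $\hat r_t(\phi)=\phi_tf_t\mathbb 1\{\phi\in C_I\}/\pi_I$. Multiply $\mu(\phi)$ by $e^{\eta\hat r_t(\phi)/2}$ and normalize.

### C. Pricing with Two Curves

Assume $n\le T/4$, since otherwise the desired bound is trivial. Let $\varepsilon$ be the power of two in $(\frac12\sqrt{n/T},\sqrt{n/T}\,]$. Put $\ell=\lceil\log_2T\rceil$ and $w=\ell+5$.

The *scales* are $\delta\in\{\frac12,\frac14,\dots,\varepsilon\}$. The *levels* are the numbers $\alpha\in\{\frac23,\frac13,\frac16,\dots\}$ that exceed $\varepsilon/2$. There are $N_0=O(\ell^2)$ pairs $(\alpha,\delta)$.

For each scale, let $\Psi_\delta$ be $\Phi_K$ with $K=\lceil2\ln T/\delta\rceil+1$, with every recommendation replaced by $\psi_t=\max\{\phi_t,1/T\}$. Put $\Lambda_\delta=\ln|\Psi_\delta|$, so that $\delta\Lambda_\delta=\tilde O(n)$. Each tracker below keeps its own weights on $\Psi_\delta$, initially $1/|\Psi_\delta|$.

**Safe trackers.** There is one for each $\delta$. Its price $u$ is the largest recommendation such that $\{\psi_t\ge u\}$ carries at least a fraction $\kappa=\varepsilon/\delta$ of the weight. If this tracker sets the price and is rejected, it deletes all experts with $\psi_t\ge u$. In every other round, it multiplies by $1+\varepsilon$ the weights of the experts with $\psi_t>u$.

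**Threshold trackers.** There is one for each $(\alpha,\delta)$. Its weights form a distribution $\mu$. Let $M$ be a median of $\psi_t$ under $\mu$, and put $b=Me^{-\ell\delta}$. The tracker is updated only when it sets the price $p$. With $U=\{\psi_t\ge p\}$, $W=\{\psi_t<pe^{-\delta}\}$ and $\xi=(f_t-3\alpha/4)/10$, it multiplies the weights by
$$1+\xi\mu(W)\ \text{ on }U,\qquad 1-\xi\mu(U)\ \text{ on }W,\qquad 1\ \text{ elsewhere}.\tag{1}$$
This preserves the total weight.

**Accounts.** Each threshold tracker has one account for every *claim* $c\in\{\alpha e^{i\delta}:i\in\mathbb Z\}\cap[\alpha/3,2\alpha]$. A claim is a guess of the probability of sale. Balances start at $0$.

**Algorithm 2: Duet.** In each round, with $u$, $M$ and $b$ computed before posting:

1. Collect bids. A default bidder bids $2/T$ and has price $0$. Each safe tracker bids its price $u$. Each account with a non-negative balance bids $cb$. Let $V_t$ be the highest bid, and break ties by a fixed rule.
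2. With probability $\varepsilon$, *probe*: choose a threshold tracker uniformly, and let it post $M$ or $Me^{2\delta}$ with equal probability.
3. Otherwise the highest bidder sets the price. If it is an account, its tracker posts $Me^{-Y\delta}$, where $\Pr(Y=j)\propto2^j$ on $\{0,\dots,\ell\}$. The account's balance then changes by $b(f_t-c)$.
4. Update the trackers. Pay an *allowance* of $\varepsilon$ to each account with $V_t<cb\le V_te^{2w\delta}$.

Because $V_t\ge2/T$ and $c\le4/3$, every price set in step 3 by a safe tracker or an account exceeds $1/T$.

## VI. Theoretical Analysis

### A. Regret Lower Bounds

*Theorem 1:* (**Three or more curves**). For all $m\ge3$, $n\ge1$ and $T\ge18$,
$$R^*(T,m,n)\ge\bar m^{1/3}T^{2/3}/1700.$$
This holds even if the broker knows $\boldsymbol\theta^*$, the shares, and all curves of the hard market except those of the rare types.

*Proof.* We bound the regret averaged over the random lifts, so we may assume that the mechanism is deterministic. Measure prices and revenues in units of $e^{-t/T}\ge1/e$. Define the disjoint intervals
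$$J_i=\Big(\frac1{4(Q_i+\sigma)},\ \frac1{4(Q_i+\sigma/2)}\Big].$$

In state $0$, posting any type's relative value earns exactly $1/4$, which is optimal. A price in $J_i$ has demand $Q_i$ and earns at most $\frac14\cdot\frac{Q_i}{Q_i+\sigma/2}\le\frac{1-\sigma}4$.

In state $i$, demand differs from state $0$ only inside $J_i$, where it may be $Q_i+\sigma$ instead of $Q_i$. On the plateau, the right end of $J_i$ earns $\frac14\cdot\frac{Q_i+\sigma}{Q_i+\sigma/2}\ge\frac{1+\sigma}4$, while prices outside $J_i$ earn at most $1/4$.

So, in the original units, a regret of at least $\gamma=\sigma/(4e)$ is incurred by a price in any $J_i$ in state $0$, and by a plateau price outside $J_i$ in state $i$.

Fix a phase and condition on everything before it. Its state is independent of that past. Let $\mathbb E_i$ denote expectation in state $i$. Let $N_i$ count the prices in $J_i$ during the first $2\tau$ rounds of the phase, and let $N_i'$ count those in rounds $\tau+1,\dots,2\tau$.

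The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. By the chain rule, the divergence from state $0$ to state $i$ of the first $2\tau$ observations is at most $\frac{16}3\sigma^2\mathbb E_0N_i$. Pinsker's inequality, Jensen's inequality and $\sum_iN_i\le2\tau$ give
$$\frac1k\sum_i(\mathbb E_iN_i'-\mathbb E_0N_i')\le\tau\sqrt{\frac{16\sigma^2\tau}{3k}}\le\tau\sqrt{\frac{16\sigma^3T}k}=\frac\tau2.$$
The expected regret of the phase is therefore at least
$$\frac\gamma2\Big(\sum_i\mathbb E_0N_i'+\frac1k\sum_i(\tau-\mathbb E_iN_i')\Big)\ge\frac{\gamma\tau}4.$$
There are at least $T/(6\tau)$ phases. The total is at least $\gamma T/24=k^{1/3}T^{2/3}/(384e)$, and $k\ge\bar m/4$ finishes the proof. □

For two curves, the following standard argument suffices.

*Lemma 1:* $R^*(T,2,n)\ge\sqrt T/24$.

*Proof.* Take constant valuations $1/2$ and $1$. Give the higher one share $1/2\pm\Delta$, with $\Delta=1/(6\sqrt T)$. Prices at most $1/2$ lose at least $\Delta$ in the plus case, and all other prices lose at least $\Delta$ in the minus case. The divergence between the two histories is at most $18\Delta^2T=1/2$, so their total variation distance is at most $1/2$. The two regrets thus sum to at least $\Delta T/2$. □

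### B. Regret Upper Bound of Mosaic

*Lemma 2:* (**Good experts**).

(a) For every $K$, some $\phi^*\in\Phi_K$ has $\phi^*_tD_t(\phi^*_t)\ge O_t-1/K-3T^{-3}$ for all $t$.

(b) Let $g:\mathbb T\to[0,1]$ be non-increasing, and put $\bar h_t=\max\{g(t)z_t,1/T\}$. For every scale $\delta$, some $\psi^*\in\Psi_\delta$ has $e^{-\delta}\bar h_t\le\psi_t^*\le\bar h_t$ for all $t$.

In both parts, the expert does not depend on the features.

*Proof.* Suppose $g':\mathbb T\to[0,1]$ changes at most $K$ times. Rounding $g'$ down and taking the net point nearest to $\boldsymbol\theta^*$ gives an expert with
$$g'(t)z_t-3T^{-3}\le\phi_t\le g'(t)z_t.\tag{2}$$

(a) Let $G_t(a)=\sum_jq_j\mathbb 1\{d_j(t)\ge a\}$ and $r(t)=\max_{a\in[0,1]}aG_t(a)$. Then $O_t=z_tr(t)$, and $G_t$ and $r$ are non-increasing in $t$. The value of $\lfloor Kr(t)\rfloor$ splits $\mathbb T$ into at most $K+1$ intervals. On an interval with last round $s$, let $g'$ equal a maximizer $a$ of $aG_s(a)$. By (2), $D_t(\phi_t)\ge G_t(a)\ge G_s(a)$. The revenue is thus at least $z_tr(s)-3T^{-3}$, and $r(s)\ge r(t)-1/K$.

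(b) Let $g'$ be $g$ rounded down to a power of $e^{-\delta/2}$, or $0$ when $g<1/T$. It changes at most $\lceil2\ln T/\delta\rceil+1$ times. The upper bound follows from (2). The lower bound is trivial when $g(t)z_t\le1/T$. Otherwise $\phi_t\ge\bar h_t(e^{-\delta/2}-3T^{-2})$. This is at least $e^{-\delta}\bar h_t$, since $e^{-\delta/2}-e^{-\delta}\ge\delta/6\ge3T^{-2}$. □

For a round of Mosaic, define
$$\Delta_i=O_t-b_iD_t(b_i),\qquad S_t=\sum_i\mu_i\Delta_i,\qquad A_t=\eta\sum_i\max\{D_t(b_i),O_t\}.$$
The quantity $A_t$ will bound the costs of rounding, exploration and variance.

*Lemma 3:* (**Extra cells pay for themselves**). We have $\eta N\le2\sqrt\eta\le1$, and $A_t\le S_t/4+B$ with
$$B=\min\big\{(m+1)\eta\big(2+9\ln(1/\eta)\big),\ 2\sqrt\eta\big\}.$$

*Proof.* The maximality of the cells gives
$$(\mu_i+\mu_{i+1})(b_{i+1}-b_i)>\eta\qquad(i<N).\tag{3}$$
Taking square roots and applying Cauchy–Schwarz yields $(N-1)\sqrt\eta\le\sqrt2$. Since $\eta\le1/4$, we get $A_t\le\eta N\le2\sqrt\eta\le1$.

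The demand is monotone and takes at most $m+1$ values. So the cells split into at most $m+1$ runs on which $D_t(b_i)$ is constant. Consider a run with demand $Q$, and renumber its cells $1,\dots,\nu$. Put $s_i=b_\nu-b_i$ and $\omega=\max\{Q,O_t\}\le1$.

From $O_t\ge b_\nu Q$ we get $\Delta_i\ge Qs_i$. For $i<\nu$ we also get $\Delta_i\ge O_t(1-b_i/b_\nu)\ge O_ts_i$. Hence $\Delta_i\ge\omega s_i$. By (3),
$$\sum_{i\le\nu}\mu_is_i\ge\frac12\sum_{i\le\nu-2}(\mu_i+\mu_{i+1})s_{i+1}\ge\frac\eta2\sum_{i\le\nu-2}\frac{s_{i+1}}{s_i-s_{i+1}}.$$
For $\nu\ge2$ we have $s_1\le1$ and, by (3), $s_{\nu-1}>\eta$. Thus at most $9\ln(1/\eta)$ indices $i\le\nu-2$ have $s_i>\frac98s_{i+1}$. Every other term of the last sum is at least $8$. It follows that
$$\sum_{i\le\nu}\mu_i\Delta_i\ge4\omega\eta\big(\nu-2-9\ln(1/\eta)\big).$$
The run contributes $\omega\eta\nu$ to $A_t$. Summing over the runs proves the claim. □

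*Theorem 2:* (**Regret of Mosaic**). For all $m$ and $n$,
$$R(T)=O\big((\bar m^{1/3}T^{2/3}+n\,\bar m^{2/3}T^{1/3})\ln T\big).$$

*Proof.* By Lemma 3, $(\mu_i+\eta)/2\le\pi_i\le\mu_i+\eta$, so $\eta\hat r_t/2\le1$. Let $\mu^t$ be the distribution in round $t$. Comparing the weight of $\phi^*$ with the total weight, and using $e^x\le1+x+x^2$ for $x\le1$, gives
$$\sum_t\hat r_t(\phi^*)\le\frac{2\ln|\Phi_K|}\eta+\sum_t\langle\mu^t,\hat r_t\rangle+\frac\eta2\sum_t\langle\mu^t,\hat r_t^2\rangle.$$

Let $\mathbb E_t$ be expectation given the past and $\mathbf x_t$. For $\phi\in C_i$, we have $\mathbb E_t\hat r_t(\phi)=\phi_tD_t(b_i)\ge\phi_tD_t(\phi_t)$. The definition of the cells gives
$$\mathbb E_t\langle\mu^t,\hat r_t\rangle\le\sum_iD_t(b_i)(\mu_ib_i+\eta)\le O_t-S_t+A_t,$$
$$\frac\eta2\,\mathbb E_t\langle\mu^t,\hat r_t^2\rangle\le\frac\eta2\sum_i\frac{\mu_iD_t(b_i)}{\pi_i}\le A_t.$$
With Lemma 2(a), we obtain
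$$\mathbb E\sum_tS_t\le\frac TK+1+\frac{2\ln|\Phi_K|}\eta+2\,\mathbb E\sum_tA_t.$$
Substituting Lemma 3 and rearranging gives $\mathbb E\sum_tS_t\le2(T/K+1)+4\ln|\Phi_K|/\eta+4TB$.

The regret of round $t$ is $\sum_i\pi_i\Delta_i\le S_t+A_t\le\frac54S_t+B$. Hence
$$R(T)=O\Big(\frac TK+\frac{(n+K)\ln T}\eta+TB\Big).$$
If $m\le T^{1/4}$, the first term in $B$ gives $TB=O(T\ln T/K)$. Otherwise $\bar mK\ge\sqrt T$, and the second gives $TB\le T^{3/4}$. Inserting $K$ and $\eta$ completes the proof. □

### C. Regret Upper Bound of Duet

Let $m=2$. The case $m=1$ is included by repeating the curve. Put $v_{j,t}=d_j(t)z_t$, $L_t=\min_jv_{j,t}$ and $\mathcal B=\varepsilon T+n/\varepsilon=O(\sqrt{nT})$. Note that
$$O_t=\max\{L_t,\ q_1v_{1,t},\ q_2v_{2,t}\}.$$

*Lemma 4:* (**Safe trackers**). The prices set by safe trackers are rejected $\tilde O(\mathcal B)$ times in total, and $\sum_t(L_t-V_t)_+=\tilde O(\mathcal B)$.

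*Proof.* Fix $\delta$, and take $\psi^*$ from Lemma 2(b) for $g=\min\{d_1,d_2\}$. A rejected price $u$ exceeds both $L_t$ and $1/T$, so $\psi^*$ is never deleted. Let $F$ count this tracker's rejections, and let $G$ count the rounds with $\psi_t^*>u$.

A rejection multiplies the total weight by at most $1-\kappa$. Any other round multiplies it by at most $1+\varepsilon\kappa$. The final weight of $\psi^*$ is $(1+\varepsilon)^Ge^{-\Lambda_\delta}$. Therefore
$$\kappa F+\varepsilon G/2\le\Lambda_\delta+\varepsilon\kappa T.$$
Both $F$ and $\delta G/2$ are thus at most $\delta\Lambda_\delta/\varepsilon+\varepsilon T=\tilde O(\mathcal B)$.

If $L_t-V_t>\delta$, then $u\le V_t<L_t-\delta\le e^{-\delta}L_t\le\psi_t^*$. At most $G$ rounds have this property. Grouping the gaps larger than $\varepsilon$ into the ranges $(\delta,2\delta]$ proves the second claim. □

*Lemma 5:* (**Threshold trackers**). Let $h_t=g(t)z_t$ with $g:\mathbb T\to[0,1]$ non-increasing, and put $\bar h_t=\max\{h_t,1/T\}$. Suppose that in every round
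$$D_t(p)\ge\alpha\ \text{ for }p\le h_t,\qquad D_t(p)\le\alpha/2\ \text{ for }p>h_t.\tag{4}$$
Call a round *accurate* for tracker $(\alpha,\delta)$ if $e^{-\delta}M\le\bar h_t<e^{3\delta}M$. In expectation:

(a) at most $320N_0\Lambda_\delta/(\alpha\varepsilon)$ rounds are inaccurate;

(b) the tracker's accounts set a price above $h_t$ at most $320\Lambda_\delta/\alpha+1$ times.

*Proof.* Take $\psi^*$ from Lemma 2(b), and consider an update (1) at price $p$. If $p=1/T$, then $W$ is empty and nothing changes. Suppose $p>1/T$. Then $\psi^*\in U$ implies $p\le h_t$, and $\psi^*\in W$ implies $p>h_t$.

In either case, (4) shows that $D_t(p)-3\alpha/4$ has the sign that favors $\psi^*$, and has absolute value $y\ge\alpha/4$. Also $D_t(p)\le4y$, so $\mathbb E(f_t-3\alpha/4)^2\le5y$. Let $\nu$ be the weight of whichever of $U$ and $W$ does not contain $\psi^*$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/10$, the expected increase of $\ln\mu(\psi^*)$ is at least
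$$\nu y/10-5\nu^2y/100\ge\nu\alpha/80.$$
If $\psi^*\notin U\cup W$, its weight is unchanged.

Call an update *decisive* if $\psi^*\in U\cup W$ and $\nu\ge1/2$. The quantity $\ln\mu(\psi^*)$ starts at $-\Lambda_\delta$ and never exceeds $0$. So the expected number of decisive updates is at most $160\Lambda_\delta/\alpha$.

(a) If $\bar h_t<e^{-\delta}M$, a probe at $M$ is decisive. If $\bar h_t\ge e^{3\delta}M$, a probe at $Me^{2\delta}$ is decisive. Each of these probes has probability $\varepsilon/(2N_0)$.

(b) For $0\le j\le\ell$, we have $\Pr(Y\le j)=2\Pr(Y\le j-1)+\Pr(Y=0)$, and $\Pr(Y=0)\le1/T$. So whenever an account sets the price,
$$\Pr(p>\bar h_t)\le2\Pr(p>e^\delta\bar h_t)+1/T.$$
Since $p\le M$, the event on the right makes the update decisive. Since $p>1/T$, the event on the left is $\{p>h_t\}$. □

*Theorem 3:* (**Regret of Duet**). For $m\le2$, arbitrary shares and arbitrary non-increasing curves, $R(T)=\tilde O(\sqrt{nT})$.

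*Proof.* We write $R(T)=\mathbb E\sum_t(V_t-p_tf_t)+\mathbb E\sum_t(O_t-V_t)$ and bound both sums by $\tilde O(\mathcal B)$.

**Step 1: revenue nearly covers the bids.** Probes contribute at most $\frac43\varepsilon T$ to the first sum, and the default bidder at most $2$. Safe trackers contribute $\tilde O(\mathcal B)$ by Lemma 4.

When an account sets the price, $p_t\ge b$, so $V_t-p_tf_t\le b(c-f_t)$. These terms sum to the account's total allowance minus its final balance. A balance never falls below $-4/3$, and there are $O(\ell/\varepsilon)$ accounts. Each threshold tracker pays at most $2w$ allowances per round. The accounts therefore contribute at most $2wN_0\varepsilon T+O(\ell/\varepsilon)=\tilde O(\mathcal B)$.

**Step 2: a tracker for each type.** In the second sum, Lemma 4 handles the rounds with $O_t=L_t$. It remains to treat, for each $j$, the set $\mathcal T_j$ of rounds with
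$$O_t=q_jv_{j,t}>\max\{L_t,V_t\}.$$
If $q_j\le\varepsilon$, these contribute at most $\varepsilon T$. Otherwise choose the level with $\alpha\le q_j<2\alpha$, and let $j'$ be the other type. We define $h_t$ satisfying (4), together with $O(\ell)$ deterministic intervals that cover $\mathcal T_j$ and on which $h_t=v_{j,t}$.

- If $\alpha=2/3$, take $h_t=v_{j,t}$ and the single interval $\mathbb T$. Condition (4) holds because $q_{j'}\le1/3$.
- If $\alpha\le1/3$, take $h_t=\max\{v_{1,t},v_{2,t}\}$. Both shares are at least $\alpha$, so (4) holds. Every $t\in\mathcal T_j$ satisfies $d_{j'}(t)<\frac23d_j(t)$ and $d_j(t)\ge1/T$. Take the first uncovered round $t$ with these two properties, add the interval $\{s\ge t:d_j(s)\ge\frac23d_j(t)\}$, and repeat. On this interval $d_j(s)>d_{j'}(t)\ge d_{j'}(s)$, so $h_s=v_{j,s}$. At most $1+\log_{3/2}T$ intervals are needed.

**Step 3: a low bid triggers an allowance.** For $t\in\mathcal T_j$, let $\Gamma_t=\ln(O_t/V_t)$. Then $0<\Gamma_t<w$, $\bar h_t=h_t$, and $O_t-V_t\le2\alpha\Gamma_t$. Rounds with $\Gamma_t<w\varepsilon$ contribute $\tilde O(\varepsilon T)$ in total.

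Every other round has a scale with $w\delta\le\Gamma_t<2w\delta$, and contributes at most $4\alpha w\delta$. Fix this scale. By Lemma 5(a), its rounds that are inaccurate for tracker $(\alpha,\delta)$ contribute $\tilde O(\delta\Lambda_\delta/\varepsilon)=\tilde O(\mathcal B)$.

Let $c^*$ be the tracker's claim in $(q_je^{-2\delta},q_je^{-\delta}]$. It exists because this range lies in $[\alpha/3,2\alpha]$. In an accurate round of this scale,
$$V_t\le O_te^{-w\delta}<c^*b\le O_t<V_te^{2w\delta}.$$
So account $c^*$ receives an allowance.

**Step 4: this account receives few allowances.** Fix an interval $\mathcal I$ from Step 2. Let $X\ge0$ be the largest partial sum of $b(c^*-f_s)$ over the rounds $s\in\mathcal I$ in which account $c^*$ sets the price.

An account receives an allowance only when its balance is negative, since it would otherwise have bid more than $V_t$. Its balance at the start of $\mathcal I$ is at least $-4/3$. Considering its last allowance in $\mathcal I$ shows that its allowances in $\mathcal I$ total at most $X+2$.

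Prices above $h_s$ add at most $2\alpha$ each to $X$. By Lemma 5(b), they add at most $640\Lambda_\delta+2$ in expectation.

At any other price, the probability of sale is $D\ge q_j\ge c^*e^\delta$. Since $1-e^{-\delta b}\ge\delta be^{-\delta}$, conditionally on that price,
$$\mathbb E\,e^{\delta b(c^*-f_s)}\le\exp\big(\delta bc^*-D\delta be^{-\delta}\big)\le1.$$
By the maximal inequality for non-negative supermartingales, the largest partial sum over these rounds exceeds $x$ with probability at most $e^{-\delta x}$. Its mean is at most $1/\delta$.

The expected number of allowances in $\mathcal I$ is therefore at most $(640\Lambda_\delta+1/\delta+4)/\varepsilon$. Multiplying by $4\alpha w\delta$ gives $\tilde O(n/\varepsilon)$. Summing over the intervals, the scales and the two types completes the proof. □

*Corollary 1:* (**Minimax regret**). For $m\ge3$ and $n\le T^{1/4}$, we have $R^*(T,m,n)=\tilde\Theta(\min\{m^{1/3}T^{2/3},T^{3/4}\})$, with a gap of at most $O(\ln T)$. For fixed $n$, we have $R^*(T,2,n)=\tilde\Theta(\sqrt T)$.

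*Proof.* Combine Theorems 1–3 with Lemma 1. The second term in Theorem 2 is dominated by the first because $n\le T^{1/4}\le(T/\bar m)^{1/3}$. □

## VII. Conclusion

We determined, up to logarithmic factors and in fixed dimension, the minimax regret of query pricing under a mixed time discount. The two-curve market tested in [1] still permits square-root regret against the best informed posted price. A third curve raises the optimal exponent to $2/3$, and $T^{1/4}$ curves raise it to its maximum of $3/4$.

Three questions remain open. Our mechanisms enumerate exponentially many experts, and we do not give efficient versions. The dependence on $n$ is not settled for two curves, or for $n>T^{1/4}$. Finally, our hard market needs rare types, so we do not determine the exact rate for three or more types whose shares are bounded below.
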